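# Partial $K$-means with $M$ outliers: tight size bounds for pure dynamic programs and linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupin and Nielsen solve $K$-means with $M$ outliers for $N$ points on a line by a dynamic program with $O(K(1+M)N^2)$ operations, and ask whether it can be improved. We prove two unconditional lower bounds that match this size up to a constant factor.

First, let $K\ge3$, $2K+M\le 3N/4$ and $N$ be large. Every pure dynamic program, that is, every fixed circuit of minima and additions applied to the cluster costs, needs $\Omega(K(1+M)N^2)$ operations. This holds even if the circuit is correct only for costs that come from points on a line. The bound extends to integral linear formulations and to $K$-medoids.

Second, let the $N$ numbers be clustered into intervals of a prescribed, not necessarily increasing, order. Then every exact linear formulation, integral or not, needs $\Omega(KMN^2)$ inequalities when $C\le K,M\le N/C$, for an absolute constant $C$. Neither bound applies to algorithms that branch on the data.

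**Keywords:** $K$-means; outliers; Dynamic Programming; tropical circuits; extended formulations; lower bounds

## 1 Introduction

Min-Sum-of-Square Clustering (MSSC), or $K$-means, is NP-hard in the plane [17]. On a line, optimal clusters are intervals, and Dynamic Programming (DP) finds them in $O(KN^2)$ time [20]. Matrix searching lowers this to $O(KN)$ after sorting [10], and $O(N\log N)$ time is now known [8].

Partial MSSC (PMSSC) may discard $M$ points as outliers. Dupin and Nielsen [9] gave mathematical programs for it. For unweighted one-dimensional (1D) instances, they also gave a DP with $O(K(1+M)N^2)$ operations on the cluster costs, which applies to $K$-medoids as well. They noted that outliers multiply the work by $1+M$, and asked which improvements remain possible. Yu and Jin [22] have since shown that the weighted 1D case is polynomial.

In this paper, we show that the product $K(1+M)N^2$ is optimal for two classes of methods. For points on a line, it is optimal among all recursions built from minima and sums of cluster costs, and among integral linear formulations (Theorem 1). For numbers in a prescribed order, it is optimal among all Linear Programming (LP) formulations, provided $K$ and $M$ lie between a large constant and a small fraction of $N$ (Theorem 2). When $K$ and $M$ are small fixed fractions of $N$, both sizes are $\Theta(N^4)$, for problems with only $N$ real inputs.

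Classical lower bounds for DP let an adversary choose each cost freely [12, 13, 14]. Here, about $N^2/2$ costs are determined by $N$ numbers, and a method may exploit every relation between them. We know of no earlier super-quadratic size bound for these clustering problems.

Section 2 fixes the notation, and Section 3 defines the models. Section 4 presents a matrix of large nonnegative rank. Sections 5 and 6 derive the two theorems from it. Section 7 discusses earlier work and the hypotheses, and Section 8 concludes. Intermediate results are proved in the Appendix.

## 2 Problem statement and notation

We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$ and $(i,j]=[\![i+1,j]\!]$. For $x\in\mathbb R^N$ and an interval $I\subset[\![1,N]\!]$, the *mean cost* of $I$ is
$$c_I(x)=\sum_{i\in I}x_i^2-\frac1{|I|}\Big(\sum_{i\in I}x_i\Big)^2=\frac1{|I|}\sum_{i,j\in I,\ i<j}(x_i-x_j)^2 .$$
Its *medoid cost* is $c_I(x)=\min_{m\in I}\sum_{i\in I}(x_i-x_m)^2$. Singletons cost $0$. We denote by $\mathcal I$ the set of intervals with at least two indices, and put $c(x)=(c_I(x))_{I\in\mathcal I}$.

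An *interval clustering* $\pi$ is a family of at most $K$ disjoint intervals that cover at least $N-M$ indices. It is *tight* if it has exactly $K$ intervals and covers exactly $N-M$ indices. Its incidence vector is $\chi^\pi\in\{0,1\}^{\mathcal I}$. We set
$$\mathrm{cost}_x(\pi)=\chi^\pi\cdot c(x),\qquad \mathrm{OPT}(x)=\min_\pi \mathrm{cost}_x(\pi).$$

A *1D instance* is a vector with $x_1<\dots<x_N$. For such a vector, $\mathrm{OPT}(x)$ is the optimum of unweighted PMSSC, or of partial $K$-medoids, over all clusterings [9, Proposition 2 and Section 6.4]. For general $x$ and mean costs, it is the optimum of least-squares segmentation [5] with at most $M$ indices left outside the segments.

## 3 Pure DP and LP formulations

The objects below may depend arbitrarily on $N,K,M$. The *size* of a linear system is its number of inequalities; variables and equations are free. The extension complexity $\mathrm{xc}(P)$ of a polytope $P$ is the least size of a system whose solution set maps affinely onto $P$.

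- A **pure DP** [13] is an acyclic circuit whose inputs are the costs $c_I$ and real constants. Each gate takes the minimum or the sum of two earlier values. The output must be $\mathrm{OPT}(x)$ on every 1D instance. Its size is its number of gates. The Bellman equations of [9] have this form.
- An **integral formulation** is a polytope $P$ with vertices in $\mathbb N^{\mathcal I}$ such that $\min_{z\in P}z\cdot c(x)=\mathrm{OPT}(x)$ on every 1D instance. Its size is $\mathrm{xc}(P)$. Its vertices need not be clusterings.
- An **LP formulation for sequences**, in the sense of [6, 7], consists of a polyhedron $Q$, a point $w^\pi\in Q$ for each interval clustering, and an affine function $g_x$ for each $x\in\mathbb R^N$. They must satisfy $g_x(w^\pi)=\mathrm{cost}_x(\pi)$ and $\min_Q g_x=\mathrm{OPT}(x)$. Its size is that of the system defining $Q$. The map $x\mapsto g_x$ is arbitrary.

**Proposition 1.** *In each of the three models, size $O(K(1+M)N^2)$ is attainable.*

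The nonnegative rank $\mathrm{rk}_+S$ is the least number of nonnegative rank-one matrices that sum to $S$. We use two known tools. The first is due to Yannakakis [21]. The second is a version of results in [18] and [11, Theorem 3.1].

**Lemma 1.** *Let $Q$ be defined by a system of size $r$. If points $w^i$ lie in $Q$ and affine functions $g_j$ are nonnegative on $Q$, then the matrix $(g_j(w^i))$ has nonnegative rank at most $r+1$.*

**Lemma 2.** *A circuit with $s\ge1$ minimum and sum gates computes $\min_{(z,z_0)\in\mathcal B}(z\cdot c+z_0)$ for a finite set $\mathcal B\subset\mathbb N^{\mathcal I}\times\mathbb R$ with $\mathrm{xc}(\mathrm{conv}\,\mathcal B)\le 2s$.*

## 4 A matrix of large nonnegative rank

Let $p,q,U,V$ be positive integers. A *configuration* $\omega$ consists of $u\in[\![1,U]\!]$, $v\in[\![1,V]\!]$ and nonnegative integers $\alpha_t,\beta_t$ with
$$\alpha_1+\alpha_2+\alpha_3=q-1,\qquad \beta_1+\beta_2+\beta_3=p-1 .$$
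The set $\mathcal C$ of configurations has at least $UVp^2q^2/4$ elements. The six *ends* of $\omega$ are
$$f_1=\alpha_1,\quad f_2=(u,\beta_1),\quad f_3=(u,\beta_2),\quad f_4=(v,\alpha_2),\quad f_5=(v,\alpha_3),\quad f_6=\beta_3 .$$
Its *link of type* $t\in\{1,2,3\}$ is $(f_{2t-1},f_{2t})$. Any two links determine $\omega$.

Links will become three long clusters. The $\alpha_t$ will count outliers, the $\beta_t$ will count small clusters, and $u,v$ will locate the spaces between the long clusters.

Let $F_h$ be the set of values of $f_h$. A *labeling* $\ell$ consists of six maps $\ell_h:F_h\to[\![1,\Lambda]\!]$. We put
$$\gamma_\ell(\omega)=\sum_{t=1}^3\big(\ell_{2t-1}(f_{2t-1})-\ell_{2t}(f_{2t})\big)^2 ,$$
and call $\ell$ *frustrated* if $\gamma_\ell(\omega)\ge1$ for all $\omega\in\mathcal C$.

**Proposition 2.** *There are absolute constants $\Lambda$ and $c_1>0$ with the following property. Let $S$ be a matrix indexed by configurations and frustrated labelings, with*
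$$\gamma_\ell(\omega)-1\le S(\omega,\ell)\le\gamma_\ell(\omega)-1+\tfrac1{24}.$$
*Then $\mathrm{rk}_+S\ge c_1|\mathcal C|$.*

Thus a constant fraction of the number of rows is needed. This value of $\Lambda$ is fixed from now on.

## 5 Lower bound for 1D instances

A circuit that is correct only on 1D instances may form sums that are not clusterings, for example sums of overlapping intervals. The next result removes all such sums by passing to a face.

Call $\mathcal F\subset\mathcal I$ *regular* if each member has either two or at least five indices, and no two members meet in exactly one index.

**Proposition 3.** *Use mean or medoid costs. Let $\mathcal B\subset\mathbb N^{\mathcal I}\times\mathbb R$ be finite, with $\min_{(z,z_0)\in\mathcal B}(z\cdot c(x)+z_0)=\mathrm{OPT}(x)$ on every 1D instance. For every regular $\mathcal F$, the points $(\chi^\pi,0)$ with $\pi\subset\mathcal F$ tight are exactly the vertices of a face of $\mathrm{conv}\,\mathcal B$.*

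**Proposition 4.** *Let $N\ge200$, $K\ge3$ and $2K+M\le3N/4$. There are $p,q,U,V$ with $|\mathcal C|=\Omega(K(1+M)N^2)$, a regular family $\mathcal F$ and a set $E_0\subset[\![1,N]\!]$ such that:*

- *the tight clusterings in $\mathcal F$ that cover $E_0$ can be indexed as $(\pi_\omega)_{\omega\in\mathcal C}$;*
- *for every labeling $\ell$, some linear function takes the value $\gamma_\ell(\omega)$ at $\chi^{\pi_\omega}$ for all $\omega$.*

**Theorem 1.** *Let $K\ge3$, $M\ge0$ and $2K+M\le3N/4$, with $N$ larger than an absolute constant. For mean costs and for medoid costs, the least size of a pure DP and the least size of an integral formulation are both $\Theta(K(1+M)N^2)$.*

*Proof.* Proposition 1 gives the upper bounds.

For a pure DP, take $\mathcal B$ from Lemma 2. For an integral formulation, take its vertices, with $z_0=0$. On the face given by Proposition 3, the inequalities $\sum_{I\ni i}z_I\le1$ are valid. Making them tight for all $i\in E_0$ gives a face whose vertices are the points $(\chi^{\pi_\omega},0)$. Passing to a face only adds equations.

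For each frustrated $\ell$, the linear function of Proposition 4 is at least $1$ on this face. Lemma 1 and Proposition 2 give $\mathrm{xc}(\mathrm{conv}\,\mathcal B)\ge c_1|\mathcal C|-1$. ∎

## 6 Lower bound for all LP formulations of sequences

Without integrality, Proposition 3 is not available. We instead realize each labeling by the sum-of-squares costs of an actual sequence.

**Proposition 5.** *Use mean costs. Let $K$ be odd and $M$ even, with $C_1\le K,M\le N/C_1$ for a large absolute constant $C_1$. There are $p,q,U,V$ with $|\mathcal C|=\Omega(KMN^2)$ and interval clusterings $(\pi_\omega)_{\omega\in\mathcal C}$ with the following property. For every frustrated $\ell$, there are $x\in\mathbb R^N$, $c_0\in\mathbb R$ and $\varepsilon>0$ such that $\mathrm{OPT}(x)\ge c_0+\varepsilon^2$ and, for all $\omega$,*
$$\gamma_\ell(\omega)\le\frac{\mathrm{cost}_x(\pi_\omega)-c_0}{\varepsilon^2}\le\gamma_\ell(\omega)+0.04 .$$

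**Theorem 2.** *There is an absolute constant $C$ such that, for $C\le K,M\le N/C$ and mean costs, the least size of an LP formulation for sequences is $\Theta(KMN^2)$.*

*Proof.* Proposition 1 gives the upper bound.

If $K$ is odd and $M$ is even, the functions $(g_x-c_0)/\varepsilon^2-1$ given by Proposition 5 are nonnegative on $Q$. Lemma 1 and Proposition 2 give the lower bound.

The other parities follow by padding with a very distant value.

- Append one copy of this value. It is an outlier or a singleton cluster in every optimum. The first choice is at least as good, since a spare cluster can replace an outlier. So a formulation for $(N,K,M)$ gives one of the same size for $(N-1,K,M-1)$.
- Append $M+1$ copies. They need a cluster of their own, and one cluster covers them at no cost. This gives a formulation for $(N-M-1,K-1,M)$.

With $C=2C_1$, the reduced parameters satisfy the hypotheses of Proposition 5. ∎

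## 7 Discussions

### 7.1 Relations with earlier lower bounds

Lower bounds for DP over the $(\min,+)$ semiring, with free input weights, appear in Jerrum and Snir [12] and in Jukna and Schnitger [14].

The layout of Proposition 4 is closest to that of Kociumaka and Polak [15]. They use chains of short edges as counters, to encode triangles and convolutions in hop-bounded paths. Their running-time bounds assume the APSP and $(\min,+)$-convolution hypotheses, which have since been refuted [3]. Our bounds concern restricted models, but they are unconditional, multiply the effects of two budgets, and hold for actual clustering costs.

Proposition 2 follows the hyperplane separation method [19], with a signed density as in [7, 16]. Its proof uses the standard fact that random sets have small Fourier coefficients [4]. The noisy labeling and the estimate of Lemma 4 are the ingredients added here.

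### 7.2 Role of the hypotheses

Theorem 1 is not a running-time bound for general algorithms. On 1D instances, mean costs satisfy the quadrangle inequality. Matrix searching [1, 10] therefore evaluates the Bellman equations of [9] in $O(K(1+M)N)$ time after sorting. It uses comparisons to decide which sums to form. Theorem 1 shows that no fixed rearrangement of minima and sums gains more than a constant factor.

Integrality cannot be removed from Theorem 1 over its whole range. For $M=0$ and mean costs, the 1D optimum is convex in $K$ [2]. The path LP on the intervals, with one side constraint on the number of clusters, is then exact and has size $O(N^2)$.

All implied constants are absolute, but the lower-bound constants are extremely small.

### 7.3 Orders given by a projection

Dupin and Nielsen [9, Section 6.3] suggest projecting higher-dimensional data on a line. A natural variant seeks the best interval clustering for the projected order, with costs measured in the original space.

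Theorem 2 holds for this variant already in the plane. Replace each sequence in its proof by the points $(\zeta i,x_i)$, ordered by abscissa. Each clustering cost increases by an amount in $[0,\zeta^2N^3]$. For small $\zeta>0$, this is absorbed by the margin between $0.04$ and $1/24$.

## 8 Conclusions and perspectives

In the ranges of Theorems 1 and 2, the DP of Dupin and Nielsen has optimal size among pure DPs and integral formulations for 1D instances, and among all LP formulations for sequences.

We have not determined the least size of a non-integral LP that is exact only on sorted inputs when $M>0$. The sizes of approximate pure DPs and of semidefinite formulations are also not settled here.

## Appendix: proofs of intermediate results

### A.1 The models

**Proof of Proposition 1.** Take nodes $(i,k,m)\in[\![0,N]\!]\times[\![0,K]\!]\times[\![0,M]\!]$. For $j<i$, add an arc $(j,k-1,m)\to(i,k,m)$ of cost $c_{(j,i]}$. Add arcs $(i-1,k,m-1)\to(i,k,m)$ of cost $0$.

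Paths from $(0,0,0)$ to the nodes with $i=N$ are the interval clusterings, and there are $O(K(1+M)N^2)$ arcs. The shortest-path recursion is a pure DP. The vertices of the unit flow polytope are these paths, which gives both kinds of formulation. ∎

**Proof of Lemma 1.** By Farkas' lemma, each $g_j$ agrees on $Q$ with a nonnegative combination of the $r$ slacks and the constant $1$. ∎

**Proof of Lemma 2.** Attach the unit vector of coordinate $I$ to the input $c_I$, and the vector $(0,z_0)$ to a constant $z_0$. Take unions at minimum gates and Minkowski sums at sum gates. Let $\mathcal B$ be the set obtained at the output. By induction, the circuit computes the stated minimum.

Put a nonnegative flow on each of the $2s$ wires. The outflow of a gate is the total on its outgoing wires, plus $1$ for the output gate. At a minimum gate, require the two incoming flows to sum to the outflow. At a sum gate, require each of them to equal the outflow. Map a flow to the sum of the input vectors, weighted by the flows leaving the inputs.

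Fix a linear form, and let the value of a node be the minimum of this form over the node's set. At each gate, outflow times value is at most the flow-weighted sum of the two incoming values. Summing over all gates shows that the form, at the image of any flow, is at least the value of the output. Equality holds when each minimum gate sends all its flow to a best predecessor. So the image and $\mathrm{conv}\,\mathcal B$ have the same minimum for every linear form, and they coincide. ∎

### A.2 The rank bound

Let $\mathbb T=(\mathbb R/\mathbb Z)^{37}$ and $\mathrm e(s)=\exp(2\pi i s)$. For a probability measure $\mu$ on $\mathbb T$ and $a\in\mathbb Z^{37}$, put $\hat\mu(a)=\int \mathrm e(a\cdot y)\,d\mu(y)$.

**Lemma 3.** *There is a probability measure $\mu$ on $\mathbb T$, with compact support $Y$, such that:*

1. *the six-fold sumset $6Y=Y+\dots+Y$ is not all of $\mathbb T$;*
2. *on each line through the origin, the sum of $|\hat\mu(a)|$ over the nonzero integer points $a$ is at most $1/9$.*

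*Proof.* Let $m$ be a large integer, and draw $m^3$ independent uniform points of $\mathbb T$. Fix $a\ne0$. By Hoeffding's inequality, the average of $\mathrm e(a\cdot y)$ over these points exceeds $1/(36m)$ in modulus with probability at most $4\exp(-m/5184)$. We can thus fix points for which this happens for no $a$ with $0<\|a\|_\infty\le m$.

Let $\mu$ be the law of the sum of three independent vectors: a uniformly chosen one of these points, and two uniform vectors of $[-m^{-1/2},m^{-1/2}]^{37}$. Then $|\hat\mu(a)|\le1/(36m)$ for $0<\|a\|_\infty\le m$, and $|\hat\mu(a)|\le m/(4\pi^2\|a\|_\infty^2)$ for all $a\ne0$. A line through the origin has at most two points of each norm. The sum in (2) is therefore at most $1/18+1/(2\pi^2)<1/9$.

The set $6Y$ is covered by $m^{18}$ cubes of side $24m^{-1/2}$. Their total volume is $24^{37}m^{-1/2}$, which is less than $1$ for large $m$. ∎

**A random labeling.** Fix $y_0$ with $0\notin y_0+6Y$. Fix an integer $g$ such that $y_0+6Y$ is at sup-distance more than $3/g$ from $0$. Cut $\mathbb T$ into $\Lambda=g^{37}$ cubes of side $1/g$, numbered by a map $\mathrm{cell}:\mathbb T\to[\![1,\Lambda]\!]$.

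Draw $w,\xi,\xi'$ and all $s_u,s'_v$ uniformly in $\mathbb T$. For each $h$ and each $f\in F_h$, draw a noise $y_h(f)$ from $\mu$. All draws are independent. Define
$$\begin{aligned}
\varphi_1&=\alpha_1\xi+y_0, & \varphi_2&=\beta_1\xi'+s_u,\\
\varphi_3&=(\beta_2-p+1)\xi'-s_u, & \varphi_4&=(\alpha_2-q+1)\xi+s'_v,\\
\varphi_5&=\alpha_3\xi-s'_v, & \varphi_6&=\beta_3\xi' .
\end{aligned}$$
Each $\varphi_h$ depends on $\omega$ only through $f_h$, and $\sum_h\varphi_h=y_0$. Put $\psi_h=\varphi_h+y_h(f_h)$ and
$$\ell_{2t-1}=\mathrm{cell}(w+\psi_{2t-1}),\qquad \ell_{2t}=\mathrm{cell}(w-\psi_{2t}),\qquad \theta_t=\psi_{2t-1}+\psi_{2t}.$$

This labeling is always frustrated. Indeed, $\gamma_\ell(\omega)=0$ would put each $\theta_t$ within $1/g$ of $0$, whereas $\theta_1+\theta_2+\theta_3\in y_0+6Y$.

**A signed density.** Averaging the $t$-th term of $\gamma_\ell(\omega)$ over $w$ gives $G(\theta_t)$, where
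$$G(\theta)=\int_{\mathbb T}\big(\mathrm{cell}(z+\theta)-\mathrm{cell}(z)\big)^2dz .$$
The function $G$ is continuous and $G(0)=0$. Hence a product Fejér kernel $\Psi$ of large enough constant degree $d$ satisfies $\int\Psi G\le1/12$. Recall that $\Psi\ge0$ and
$$\Psi(\theta)=1+\sum_{0<\|a\|_\infty\le d}\Psi_a\,\mathrm e(a\cdot\theta),\qquad 0\le\Psi_a\le1 .$$
Set
$$D(\omega)=\Psi(\theta_1)+\Psi(\theta_2)+\Psi(\theta_3)-2\ \ge-2,\qquad \delta=\frac1{12\Lambda^2}.$$
For fixed $\omega$, the variables $\theta_1,\theta_2,\theta_3$ are uniform and pairwise independent, because of $s_u$ and $s'_v$. They do not involve $w$. Therefore
$$\mathbb E\,D(\omega)=1,\qquad \mathbb E|D(\omega)|\le5,\qquad \mathbb E[D(\omega)\gamma_\ell(\omega)]=3\int\Psi G\le\tfrac14. \tag{1}$$

**Lemma 4.** *There is an absolute constant $C_2$ such that every nonempty $\mathcal A\subset\mathcal C$ satisfies*
$$\Pr\Big[\sum_{\omega\in\mathcal A}(D(\omega)+\delta)<0\Big]\le\frac{C_2}{|\mathcal A|}.$$

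*Proof.* **Step 1: tests.** For $0<\|a\|_\infty\le d$ and $t\in\{1,2,3\}$, define a *plain test* and a *centered test*, both of type $t$ and frequency $a$:
$$X_{a,t}(\omega)=\mathrm e(a\cdot\theta_t),\qquad
X^\circ_{a,t}(\omega)=\prod_{h\in\{2t-1,2t\}}\mathrm e(a\cdot\varphi_h)\big(\mathrm e(a\cdot y_h(f_h))-\hat\mu(a)\big).$$
They satisfy $|X_{a,t}-X^\circ_{a,t}|\le3|\hat\mu(a)|$. The number $T$ of tests is a constant.

For a test $X$ and $\Gamma\subset\mathcal A$, write $X(\Gamma)=\sum_{\omega\in\Gamma}X(\omega)$. Let $n_t(\Gamma)$ count the ordered pairs in $\Gamma^2$ with the same link of type $t$.

Two tests *conflict* if their types differ and, in addition, at least one is centered or their frequencies are not parallel. We claim that conflicting tests $X,X'$ of types $t,t'$ satisfy
$$\mathbb E\big[|X(\Gamma_1)|^2|X'(\Gamma_2)|^2\big]\le n_t(\Gamma_1)\,n_{t'}(\Gamma_2). \tag{2}$$

For a test $X$ of type $t$, the expectation of $X(\omega)\overline{X(\omega')}$ is $0$ if the two links of type $t$ differ, and lies in $[0,1]$ otherwise. For a plain test, this follows by averaging over $\xi,\xi'$ and the $s_u,s'_v$. For a centered test, it follows by averaging over the noises $y_{2t-1},y_{2t}$ alone. Thus $\mathbb E|X(\Gamma)|^2\le n_t(\Gamma)$.

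If $X$ is centered, average first over its noises, which $X'$ does not involve. This gives (2), and the case of a centered $X'$ is symmetric. If both tests are plain, their frequencies $a,a'$ are not parallel. Then $a\cdot z$ and $a'\cdot z$ are independent for uniform $z\in\mathbb T$. The two tests also use different noises, so they are independent, and (2) follows again.

**Step 2: an unlikely event.** Put $n=|\mathcal A|$, $R=\lceil8T/\delta\rceil$ and $\eta=\delta/(2R^3T)$. By taking $C_2\ge R$, we may assume $n\ge R$.

Let $d_t(\omega)$ be the number of elements of $\mathcal A$ that share the link of type $t$ with $\omega$. Two links determine a configuration, so
$$\sum_{\omega\in\mathcal A}d_t(\omega)\,d_{t'}(\omega)\le n^2\qquad(t\ne t'). \tag{3}$$

For each $t$, sort $\mathcal A$ by nondecreasing $d_t$, and cut it into $R$ consecutive *$t$-slices* of at most $2n/R$ elements each. A *box* is an intersection of three slices, one of each type. Slices and boxes are not random. A test $X$ is *large* on a box $\Gamma$ if $|X(\Gamma)|>\eta n$.

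Let $\mathcal E$ be the event that there are boxes $\Gamma,\Gamma_1,\Gamma_2$ and conflicting tests $X,X'$, of types $t,t'$, such that:

- $|\Gamma|>\eta n$;
- $X$ is large on $\Gamma_1$, whose $t$-slice strictly precedes that of $\Gamma$;
- $X'$ is large on $\Gamma_2$, whose $t'$-slice strictly precedes that of $\Gamma$.

Fix such boxes and tests. By (3), some $\omega\in\Gamma$ has $d_t(\omega)d_{t'}(\omega)\le n/\eta$. The order of the slices gives $n_t(\Gamma_1)\le n\,d_t(\omega)$ and $n_{t'}(\Gamma_2)\le n\,d_{t'}(\omega)$. By (2) and Markov's inequality, both tests are large with probability at most $(n^3/\eta)/(\eta n)^4$. Hence
$$\Pr[\mathcal E]\le \frac{R^9T^2}{\eta^5n}.$$

**Step 3: outside $\mathcal E$.** For each test, mark the first slice of its type that contains a box on which the test is large, if there is one. Marked slices contain at most $2Tn/R$ configurations in total.

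Let $\Gamma$ be a box that lies in no marked slice. We show that
$$\sum_{\omega\in\Gamma}D(\omega)\ge-T\eta n. \tag{4}$$

Suppose first that the plain tests that are large on $\Gamma$, if any, all have one type $t$. Then (4) follows from $\Psi\ge0$ and
$$D=\Psi(\theta_t)+\sum_{t'\ne t}\sum_a\Psi_aX_{a,t'} .$$

Otherwise, two plain tests of different types are large on $\Gamma$. In particular $|\Gamma|>\eta n$. Every test that is large on $\Gamma$ is also large on a box in a strictly earlier slice of its type. Since $\mathcal E$ fails, no two such tests conflict.

The two plain tests therefore have their frequencies on one line $\mathcal L$. Any large test differs in type from one of these two, so it is plain and its frequency lies on $\mathcal L$. It follows that $|X_{a,t}(\Gamma)|\le\eta n$ for $a\notin\mathcal L$. As no centered test is large, we also have
$$|X_{a,t}(\Gamma)|\le\eta n+3|\hat\mu(a)|\,|\Gamma|\qquad(a\in\mathcal L).$$
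Lemma 3 now gives $\sum_\Gamma D\ge|\Gamma|-3\cdot3\cdot\frac19|\Gamma|-T\eta n$, which is (4).

Sum (4) over these boxes, and use $D\ge-2$ on the marked slices:
$$\sum_{\omega\in\mathcal A}D(\omega)\ge-\frac{4Tn}R-R^3T\eta n\ge-\delta n .$$
So the event in the lemma is contained in $\mathcal E$. ∎

**Proof of Proposition 2.** By (1) and $\gamma_\ell\le3\Lambda^2$, every $\omega$ satisfies
$$\mathbb E[(D(\omega)+\delta)S(\omega,\ell)]\le\Big(\frac14-1\Big)+3\Lambda^2\delta+\frac{5+\delta}{24}\le-\frac14 .$$

Write $S(\omega,\ell)=\sum_{j=1}^r\rho_j(\omega)\lambda_j(\ell)$ with nonnegative factors and $\max_\omega\rho_j(\omega)=1$. Then $\lambda_j\le\max S\le3\Lambda^2$.

By Lemma 4 and $D\ge-2$, the negative part of $\sum_{\omega\in\mathcal A}(D(\omega)+\delta)$ has expectation at most $2C_2$, for every $\mathcal A$. Each $\rho_j$ is a convex combination of indicators of sets. By convexity, the same bound holds for $\sum_\omega\rho_j(\omega)(D(\omega)+\delta)$. Therefore
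$$-\frac{|\mathcal C|}4\ \ge\ \mathbb E\sum_\omega(D(\omega)+\delta)S(\omega,\ell)\ \ge\ -6\Lambda^2C_2\,r ,$$
and $r\ge|\mathcal C|/(24\Lambda^2C_2)$. ∎

### A.3 Points on a line

**Proof of Proposition 3.** **Step 1: every tight $\pi\subset\mathcal F$ occurs in $\mathcal B$.** Consider the open set of 1D instances whose consecutive gaps are close to $1$ inside the intervals of $\pi$, and very large elsewhere. An optimal cluster cannot cross a large gap. Since $\pi$ is tight, it is the only interval clustering that crosses none, so it is optimal.

There are finitely many elements of $\mathcal B$ and finitely many choices of medoids. On a smaller open set, one $(z,z_0)\in\mathcal B$ therefore attains the minimum, and each $c_I$ is a fixed quadratic form. The equality $z\cdot c+z_0=\chi^\pi\cdot c$ is then an identity of polynomials. In particular $z_0=0$.

The squares $(x_i-x_j)^2$, for $i<j$, are linearly independent. Each $c_I$ is a positive combination of those indexed by the edges of a connected graph on $I$. This graph is complete for means. For medoids, it is a star with unit coefficients. No cancellation is possible, so the graph of any $J$ with $z_J>0$ is a subgraph of the graph of some $I\in\pi$.

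Let $I=[\![i,j]\!]\in\pi$. For means, or when $|I|=2$, only $I$ can supply the edge $\{i,j\}$. Hence $z_I=1$.

For medoids with $|I|\ge5$, the medoid $m$ is the point nearest to the mean, so $i+2\le m\le j-2$. Let $J,J'$ in the support of $z$ supply the edges $\{i,m\}$ and $\{m,j\}$. Both have at least three indices, so their stars are centered at $m$. The medoid of three or more distinct points is not an extreme point, so $m+1\in J$. Thus $J$ and $J'$ both supply $\{m,m+1\}$, whose total coefficient is $1$. Hence $J=J'=I$ and $z_I=1$.

These intervals account for all the coefficients, so $z=\chi^\pi$.

**Step 2: the face.** By continuity, $z\cdot c(x)+z_0\ge\mathrm{OPT}(x)$ for all $(z,z_0)\in\mathcal B$ and all nondecreasing $x$. A constant $x$ gives $z_0\ge0$. Restrict to the face where $z_0=0$ and $z_I=0$ for all $I\notin\mathcal F$, and let $z$ be an element of $\mathcal B$ on it.

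Group the intervals in the support of $z$ into the connected components of their intersection graph. Let $J_1,\dots,J_r$ be the unions of these components. Choose $x$ constant on each $J_s$ and otherwise increasing. Then $z\cdot c(x)=0$, so $\mathrm{OPT}(x)=0$. Hence at most $K$ level sets of $x$ cover at least $N-M$ indices. For $\nu\in\{1,2\}$, this gives the first inequality in
$$N-M-\nu K\ \le\ \sum_s(|J_s|-\nu)\ \le\ \sum_Iz_I(|I|-\nu). \tag{5}$$

For the second inequality, list the intervals of a component so that each one after the first meets an earlier one. By regularity, each later interval $I$ adds at most $|I|-2$ indices. For $\nu=1$, equality forces $z$ to be a $0/1$ vector whose intervals are disjoint.

The two outer inequalities in (5) are linear in $z$. Restrict to the face where both are tight. There, $z$ is a family of disjoint intervals, and the two equations give $\sum_I z_I=K$ and $\sum_I z_I|I|=N-M$. So $z$ is a tight clustering. By Step 1, every tight clustering in $\mathcal F$ lies on this face. ∎

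**Proof of Proposition 4.** Put
$$p=\min\Big(K-2,\Big\lfloor \frac N{200}\Big\rfloor\Big),\quad q=\min\Big(M+1,\Big\lfloor \frac N{200}\Big\rfloor\Big),\quad U=\Big\lfloor\frac N{100p}\Big\rfloor,\quad V=\Big\lfloor\frac N{100q}\Big\rfloor .$$
Then $|\mathcal C|=\Omega(pqN^2)=\Omega(K(1+M)N^2)$. Define the positions
$$A_u=q+6pu,\quad H=A_{U+1},\quad B_v=H+6qv,\quad H'=B_{V+1},$$
$$N''=N-(M-q+1),\qquad N'=N''-2(K-p-2).$$
They satisfy $H'+2p\le0.195N<N/4\le N'$.

For $u\le U$, $v\le V$, $0\le\alpha<q$ and $0\le\beta<p$, the family $\mathcal F$ contains the *long intervals* of types 1, 2 and 3:
$$(\alpha,\ A_u-2\beta],\qquad (A_u+2\beta,\ B_v-\alpha],\qquad (B_v+\alpha,\ N'-2\beta].$$
It also contains the consecutive pairs that tile $(q+2,H-2]$, and those that tile $(N'-2p+2,N'']$. Let $E_0=[\![q,H]\!]\cup[\![H',N'']\!]$.

We check regularity. Long intervals have at least five indices. Those of types 1, 2 and 3 contain $\{q,q+1\}$, $\{H,H+1\}$ and $\{H',H'+1\}$, respectively. Types 1 and 3 are disjoint. Types 2 and 3 are disjoint or share more than $4q$ indices. All remaining intersections have even size, by the parity of the endpoints.

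Let $\pi\subset\mathcal F$ be tight and cover $E_0$. The indices $q$, $H$ and $H'$ lie only in long intervals of types 1, 2 and 3, respectively. So $\pi$ has exactly one interval of each type:
$$(\alpha_1,A_u-2\beta_1],\qquad(A_{u'}+2\beta_2,B_v-\alpha_2],\qquad(B_{v'}+\alpha_3,N'-2\beta_3].$$
Disjointness gives $u'\ge u$ and $v'\ge v$. Pairs must fill the space between the first two, and the space from the third to $N''$. Counting clusters and outliers gives
$$3p(u'-u)+\beta_1+\beta_2+\beta_3=p-1,\qquad 6q(v'-v)+\alpha_1+\alpha_2+\alpha_3=q-1 .$$
Hence $u'=u$ and $v'=v$, and the parameters form a configuration. Conversely, every configuration gives such a clustering.

Finally, a long interval determines its type and its two ends. Give it the squared difference of their labels as weight, and give weight $0$ to the pairs. This is the required linear function. ∎

### A.4 Sequences

**Proof of Proposition 5.** **Step 1: scores.** Splitting a cluster, or discarding one of its endpoints, does not increase the cost. We may therefore optimize over *segmentations*: partitions of $[\![1,N]\!]$ into $K+M$ intervals, of which $M+e$ are singletons for some $e\ge0$.

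The cost of a segmentation is $\sum_i x_i^2$ minus the sum of the *rewards* $(\sum_{i\in J}x_i)^2/|J|$ of its segments $J$. Define the *profit* of a segment as its reward minus $3/4$ if it is a singleton, and as its reward minus $1$ otherwise. The total reward equals $K+3M/4$ plus the *score*
$$\sum_J\mathrm{profit}(J)-e/4 .$$
Optimal segmentations are thus those of maximum score.

**Step 2: a base sequence.** A *single atom* of bonus $b$ is one entry $\pm\sqrt{3/4+b}$. A *double atom* of bonus $b$ is two equal entries $\pm\sqrt{(1+b)/2}$. An atom used as a segment has profit $b$.

Put $\kappa=10^{-4}\Lambda^{-2}$, take $C_1\ge1/\kappa$, and set
$$p=\lfloor K/200\rfloor,\quad q=\lfloor M/200\rfloor,\quad U=\lfloor\kappa N/K\rfloor,\quad V=\lfloor\kappa N/M\rfloor .$$
Then $|\mathcal C|=\Omega(KMN^2)$. The integers
$$W=K-3-4(p-1)\ge0.98K,\qquad W'=M-4(q-1)\ge0.98M$$
are even. We use the following pieces.

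- A *double ramp* consists of $W$ double atoms of bonus $2/W$. A *single ramp* consists of $W'$ single atoms of bonus $2/W'$.
- A *unit* consists of four atoms of the same kind. A *double window* consists of $p-1$ double units, and a *single window* of $q-1$ single units.
- An *island* consists of a window, a ramp and a window, all of the same kind.

From left to right, the base sequence consists of:

1. a single window, followed by $L_1$ zeros;
2. $U$ double islands, followed by $L_2$ zeros;
3. $V$ single islands, followed by $L_3$ zeros;
4. a double window.

Consecutive islands of the same kind are separated by $220$ zeros. Apart from the three long stretches of zeros, this uses at most $8\kappa N$ entries. Choose $L_1,L_2,L_3\ge N/4$ so that the total length is $N$.

Read each window starting from its ramp, or from the end of the sequence that it touches. In this direction, each unit has bonuses $-b,-b,+b,+b$, where $b=30/N$. Signs of atoms alternate from left to right, starting with $+$.

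All bonuses have modulus at most $0.1$. Each unit and each ramp sums to zero, and all prefix sums lie in $[0,\sqrt{2.2}]$.

For $\omega\in\mathcal C$, let $\pi_\omega$ use as segments the atoms of:

- the first $\alpha_1$ units of the sequence;
- the ramp of the $u$-th double island, with $\beta_1$ units before it and $\beta_2$ after it;
- the ramp of the $v$-th single island, with $\alpha_2$ units before it and $\alpha_3$ after it;
- the last $\beta_3$ units of the sequence.

Three long segments cover the rest. There are exactly $M$ singletons, which are the outliers, and $K$ other segments. The long segments sum to zero, so the score is $2+2-3=1$.

**Step 3: the $\pi_\omega$ are the only optimal segmentations.** Call a segment a *jump* if it is not an atom, and call minus its profit its *loss*. A jump of length $j\ge3$ loses at least $1-2.2/j$. A singleton jump has reward at most $0.55$. A jump of length two contains a zero or entries of opposite signs, so its reward is at most $0.425$. Thus every jump loses at least $0.2$.

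A *break* is a maximal sequence of consecutive jumps. A break that contains a stretch of zeros has at least $220$ entries. If it is one jump, it loses at least $0.99$. Otherwise it loses at least $1.15$: either it has at least six jumps, or it has a jump of length at least $44$ and another jump.

Consider a segmentation of score at least $1$. Call an island *active* if one of its atoms is a segment. With $a$ active islands, at least $a+1$ breaks contain a stretch of zeros. The other terms of the score are bounded as follows.

- Double ramps contribute at most $2K/W<2.045$.
- Single ramps, together with the term $-e/4$, contribute at most $2(M+e)/W'-e/4<2.045$.
- Windows contribute at most $b(K+M)\le0.01$.

If no island is active, the score is negative. If only islands of one kind are active, it is at most $2.055-1.98<1$. So both kinds are active, and the total loss is at most $3.1$.

Three breaks already lose $2.97$. A fourth break would raise this to at least $3.17$, and a second jump in one of the three would raise it to at least $3.13$. So there are exactly three jumps and two active islands, and each jump contains one long stretch of zeros.

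The atoms used therefore form a prefix of the sequence, a run in a double island, a run in a single island, and a suffix. Both middle runs meet their ramps, since otherwise the score is at most $2.01-2.97$. Each window is thus used from its starting side. It contributes $0$ if whole units are used, and at most $-b$ otherwise.

The three jumps have total profit at most $-3+26.4/N$. A missing ramp atom, an incomplete unit, or $e\ge1$ would each lower the resulting bound $1+26.4/N$ on the score by at least $30/N$. So none of these occurs. Counting singletons and other segments gives $\sum_t\alpha_t=q-1$ and $\sum_t\beta_t=p-1$. The segmentation is therefore some $\pi_\omega$.

**Step 4: inserting the labels.** Fix a frustrated $\ell$. Each pair $(h,f)$ with $f\in F_h$ corresponds to its own unit boundary $i$ in a window. With $t=\lceil h/2\rceil$, this boundary is a possible left end of the $t$-th long segment if $h$ is odd, and a possible right end if $h$ is even. Prescribe
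$$\sigma(i)=(-1)^h\,\varepsilon\sqrt{L_t}\;\ell_h(f),\qquad P(i)=(-1)^h\,2\varepsilon^2\ell_h(f)^2 .$$

Between two consecutive such boundaries $i<j$ lies a unit, a ramp or a stretch of zeros. We perturb this piece so that its sum becomes $\tau=\sigma(j)-\sigma(i)$.

In a stretch of zeros, change one entry. In a unit or a ramp, the first two atoms have a common length $m\in\{1,2\}$, and sums $r_0>0$ and $-r_0$. Keep each of them constant, and replace their sums by $r+\tau/2$ and $-r+\tau/2$, where $r>0$ solves
$$2r^2+\tau^2/2=2r_0^2+m\,\big(P(j)-P(i)\big).$$
The total reward of the atoms of this piece then increases by exactly $P(j)-P(i)$.

As $\varepsilon\to0$, the resulting sequence $x$ tends to the base sequence. There are finitely many segmentations, so for small $\varepsilon$ the optimum is still attained by some $\pi_\omega$.

Along the four runs of atoms in $\pi_\omega$, the changes of reward telescope to
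$$P(N)-P(0)-2\varepsilon^2\sum_{h=1}^6\ell_h(f_h)^2 .$$
Let $j_t$ be the length of the $t$-th long segment, and write $\ell_h$ for $\ell_h(f_h)$. This segment has reward $\varepsilon^2(\ell_{2t-1}+\ell_{2t})^2L_t/j_t$. Hence, for some $c_0$ independent of $\omega$,
$$\frac{\mathrm{cost}_x(\pi_\omega)-c_0}{\varepsilon^2}=\gamma_\ell(\omega)+\sum_{t=1}^3(\ell_{2t-1}+\ell_{2t})^2\Big(1-\frac{L_t}{j_t}\Big).$$

Since $N/4\le L_t\le j_t\le L_t+8\kappa N$, the last sum lies between $0$ and $3\cdot4\Lambda^2\cdot32\kappa<0.04$. Finally, $\gamma_\ell\ge1$ gives $\mathrm{OPT}(x)\ge c_0+\varepsilon^2$. ∎
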